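# SNOOP: The Query Complexity of Subgraph Pattern Frequencies under Restricted Access

Claude

*Autonomous unpublished manuscript*

*"Good fences make good neighbors."* — Robert Frost

## ABSTRACT

We determine how many neighborhood queries are needed to estimate the Minimum Node Image-based (MNI) frequency of a subgraph pattern. For every vertex-labeled pattern with at least three vertices, our upper and lower bounds match up to constant factors, simultaneously in the number $n$ of vertices of the graph, its average degree $d$, and the additive error $\varepsilon$.

A sublinear number of queries is possible exactly for the complete multipartite patterns in which each part carries a single label. Every other pattern requires $\Omega(n)$ queries, even to tell constant support from linear support in a graph of average degree at most one. For the tractable patterns we present SNOOP, a sampling algorithm with optimal query complexity. Its cost depends sharply on the pattern: in labeled graphs it is $\Theta(d/\varepsilon^2)$ for the triangle, $\Theta(d^2/\varepsilon^2)$ for the claw, and $\Theta(d^{3/2}\sqrt n/\varepsilon)$ for the 4-cycle, as long as these quantities are below $n$.

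**CCS CONCEPTS:** • Theory of computation → Streaming, sublinear and near linear time algorithms; • Information systems → Data mining.

**KEYWORDS:** Minimum Node Image, Query complexity, Restricted access

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) looks for the small labeled graphs that are common in one large graph. Under the MNI measure [4], a pattern is common when each of its roles, or *orbits*, is played by many distinct vertices.

Many networks can be read only through an API that returns one vertex and its list of neighbors per call. Preti, De Francisci Morales, and Riondato [13] proposed MaNIACS as the first FSPM algorithm for this setting. It samples vertices and tests which orbits each of them plays, and its analysis shows that a small sample suffices.

The sample size, however, is not the number of API calls. The test for one sampled vertex searches the graph around it, and may pass through a hub into most of the network. This leaves a basic question:

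> *For which patterns can the MNI-frequency be estimated without reading a constant fraction of the graph, and with how many calls?*

Two features separate this question from subgraph counting. First, a vertex counts once however many occurrences contain it, so the expensive task is to confirm that it lies in none. Second, the frequency is a minimum over orbits, so an orbit that is hard to measure matters only if it can attain the minimum.

**Contributions.** We answer the question for all patterns with at least three vertices (Thm. 4.1).

- We identify the patterns that admit sublinear estimation, which we call *homogeneous*. All others need $\Omega(n)$ queries. Consequently, no algorithm can give the guarantee of MaNIACS with small error and $o(n)$ queries on all graphs, already for patterns on four vertices (Cor. 4.3).
- We give an algorithm, SNOOP ("Sampling Neighborhoods for Orbits Of Patterns"), for homogeneous patterns. It needs no bound on the maximum degree. For many patterns its cost grows more slowly than $1/\varepsilon^2$, because the searches from different sampled vertices overlap.
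- We prove that SNOOP is optimal in $n$, $d$, and $\varepsilon$, with no logarithmic gap. One ingredient is a fact about the MNI measure itself: every orbit of every pattern is the unique minimizer in some graph (Lemma 4.7).

## 2 RELATED WORK

Bringmann and Nijssen [4] introduced the MNI measure. Exact miners such as GraMi [5] assume the whole graph is available. MaNIACS [13], the closest work to ours, bounds the error of a vertex sample through the empirical VC-dimension. Pellizzoni [12] derives sample sizes for frequent subgraph mining from VC-dimension and Rademacher averages. These analyses count samples. We know of no earlier bounds on the number of queries needed for MNI-frequencies.

**Sublinear algorithms.** Our model is the full neighborhood access model formalized by Tětek and Thorup [14], who give near-tight bounds for counting edges and triangles. Assadi, Kapralov, and Khanna [2] count arbitrary subgraphs using edge samples. Janson and Kurauskas [7] estimate subgraph counts from sampled vertices under a condition on the tail of the degree distribution. These works count occurrences, and the number of occurrences does not determine the MNI-frequency. Paul-Pena and Seshadhri [11] classify the patterns whose per-vertex homomorphism orbit counts can be computed in near-linear time in graphs of bounded degeneracy. Their algorithms read the whole graph, and their dividing line differs from ours.

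**Techniques.** The upper bounds use Horvitz–Thompson estimation [6], the vertex weights of the Caro–Wei bound, Turán's theorem (see [1] for both), and double counting in the style of Kővári, Sós, and Turán [8]. The lower bounds use block sensitivity [9] and polynomial designs [10]. Lemma 4.8 adapts the standard argument for composing a query problem with gap majority (see [3] for general results of this kind).

## 3 PRELIMINARIES

### 3.1 Graph theory concepts

Graphs are simple and undirected, with vertex labels from a set $L$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. A *pattern* $P$ is a connected graph, and $k$ denotes its number of vertices. Constants in asymptotic notation depend only on $k$.

As in [13], occurrences are induced. An *embedding* of $P$ in $G$ is an injective map that preserves labels, edges, and non-edges. A *clone* of a vertex has the same label and the same neighbors as that vertex.

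A pattern is *homogeneous* if it is complete multipartite and the vertices within each part share a label. Equivalently, any two non-adjacent vertices have the same label and the same neighbors. When $|L|\ge2$, a part is *large* if it has at least two vertices. When $|L|=1$, it is large if it has at least three.

### 3.2 Frequent patterns

For an orbit $A$ of the automorphism group of $P$ and any $u\in A$, the *image set* $\mathsf Z_G(A)$ is the set of images of $u$ under embeddings of $P$ in $G$. It does not depend on the choice of $u$. The *support* of $P$ is $\min_A|\mathsf Z_G(A)|$, and its *frequency* $\mathsf f_G(P)$ is the support divided by the number of vertices of $G$. Since $P$ is connected, $|\mathsf Z_G(A)|$ is additive over the components of $G$.

### 3.3 Restricted access

The algorithm knows the vertex set $\{1,\dots,n\}$ and an upper bound $d\ge1$ on the average degree. A *query* to $v$ returns the label of $v$ and the set $N(v)$. Answers can be stored, and computation is free.

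Let $\mathsf q_P(n,d,\varepsilon)$ be the least worst-case number of queries of a randomized algorithm that, on every such graph $G$, estimates $\mathsf f_G(P)$ within $\pm\varepsilon$ with probability at least $2/3$.

A *switch family* consists of graphs $H_0,\dots,H_h$ on one vertex set and pairwise disjoint vertex sets $X_1,\dots,X_h$, the *switches*, such that $H_i$ and $H_0$ answer every query outside $X_i$ identically.

## 4 THE QUERY COMPLEXITY OF MNI-FREQUENCY

For an integer $t\ge1$, define

$$\Phi_t= dn\left(\frac{d}{\varepsilon^2n}\right)^{1/t},\qquad \Psi_t=\sqrt{dn}\,\left(\frac d\varepsilon\right)^{t/2}.$$

Note that $\Phi_2=\Psi_2$. Our main result is the following. All proofs are in App. A.1.

**Theorem 4.1.** *For every $k\ge3$ there is $\varepsilon_0>0$ such that the following holds for every pattern $P$ on $k$ vertices, whenever $1\le d\le n$ and $1/n\le\varepsilon\le\varepsilon_0$.*

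*(a) If $P$ is not homogeneous, then $\mathsf q_P=\Theta(n)$.*

*(b) If $P$ is homogeneous and has no large part, then $\mathsf q_P=\Theta(\min\{n,d/\varepsilon^2\})$.*

*(c) Otherwise, let $t$ be the number of vertices outside a smallest large part. Then*

$$\mathsf q_P=\begin{cases}\Theta(\min\{n,\Phi_t\})&\text{if }|L|\ge2\text{ or }t=1,\\[2pt] \Theta(\min\{n,\Phi_t,\Psi_t\})&\text{if }|L|=1\text{ and }t\ge2.\end{cases}$$

### 4.1 Patterns that need linearly many queries

Consider a hub with many leaves. If one leaf gains a neighbor of its own, every other leaf becomes an end of an induced path on four vertices. Only two query answers have changed. Every non-homogeneous pattern has a weakness of this kind, and it survives the minimum over orbits.

**Theorem 4.2.** *Let $P$ be non-homogeneous and let $N=\lfloor n/k^3\rfloor>k^2$. Distinguishing support at most $k^2$ from support at least $N$ with probability $2/3$ takes at least $N/3$ queries, even on graphs of average degree at most one.*

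The guarantee of MaNIACS [13, Thm. 4.5] constrains only the patterns that are truly frequent. The lower bound applies to it nonetheless.

**Corollary 4.3.** *Suppose that an algorithm, with probability at least $2/3$, reports every pattern with at most four vertices and frequency at least $0.01$, together with an estimate within $\pm0.005$. Then it makes $\Omega(n)$ queries in the worst case, even if it may report arbitrary false positives. If $|L|\ge2$, this already holds for patterns with at most three vertices.*

### 4.2 SNOOP, the algorithm

Let $P$ be homogeneous, and let $I$ be a part with $r$ vertices and label $\lambda$. A vertex $v$ with label $\lambda$ is an image of a vertex of $I$ exactly when there is a set $K\subseteq N(v)$ inducing a copy of $P-I$ such that

$$W(v,K)=\Big(\bigcap_{a\in K}N(a)\Big)\setminus N[v]$$

contains $r-1$ pairwise non-adjacent vertices with label $\lambda$.

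Querying $N[v]$ reveals all the candidate sets $K$ and their sets $W(v,K)$. If $I$ is not large, this settles the matter. If $I$ is large, SNOOP *scans* $W(v,K)$: it examines the vertices in a fresh uniformly random order, querying those not yet queried. The scan stops as soon as the examined vertices include the required $r-1$.

SNOOP also thins its sample according to degree, and reweights the surviving vertices to compensate. It keeps $v$ with probability

$$\rho(v)=\frac{d}{d+\deg v}.$$

**Algorithm 1: SNOOP**

```
Input:  homogeneous pattern P, and n, d, ε
Output: an estimate of f_G(P)
 1  θ ← 48k/(ε²n); if θ ≥ 1, query all vertices and return f_G(P)
 2  sample each vertex independently with probability θ, and query it
 3  form S by keeping each sampled v with deg v ≤ 2d/ε
       independently with probability ρ(v)
 4  query all neighbors of the vertices of S
 5  foreach part I of P, with size r and label λ, do
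 6      Z_I ← ∅
 7      foreach v ∈ S with label λ, and K ⊆ N(v) inducing P − I, do
 8          if I is large then found ← scan(W(v,K))
 9          else found ← ( |W(v,K)| ≥ r − 1 )
10          if found then add v to Z_I
11      c_I ← (1/n) · Σ_{v ∈ Z_I} 1/(θ ρ(v))
12  return min_I c_I
```

A single scan can be very long, so we charge queries to the vertices that receive them. Fix $K$. If many vertices could start a scan through $K$, then they are one another's witnesses, and their scans end early. The exception is when they are densely connected among themselves, but then they have high degree and are rarely kept. The next lemma shows that these two effects balance.

**Lemma 4.4.** *Let $I$ be a large part with size $r$ and label $\lambda$, and let $K$ induce a copy of $P-I$. Let $\Gamma$ be the set of common neighbors of $K$ with label $\lambda$. For every vertex $w$,*

$$\sum_{v\in\Gamma}\rho(v)\,\Pr[\text{a scan of }W(v,K)\text{ examines }w]\le3r^2d.$$

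**Lemma 4.5.** *Let $I$ be a large part and let $t=k-|I|$. The scans for $I$ make $O(\Phi_t)$ queries in expectation. If $|L|=1$ and $t\ge2$, the expectation is also $O(\Psi_t)$.*

**Theorem 4.6.** *With probability at least $5/6$, the output of SNOOP is within $\pm\varepsilon$ of $\mathsf f_G(P)$. Its expected number of queries satisfies the upper bounds of Thm. 4.1(b) and (c).*

### 4.3 Matching lower bounds

We first show that the minimum over orbits cannot hide a hard orbit.

**Lemma 4.7.** *For every pattern $P$ and orbit $A$, there is a graph $F$ with $O(1)$ vertices such that $|\mathsf Z_F(A)|<|\mathsf Z_F(A')|$ for every other orbit $A'$.*

For reals $M,D\ge1$, an *$(M,D,h)$-gadget* for $A$ is a switch family with at least $h$ switches such that:

- each graph has at most $CM$ vertices and $CMD$ edges;
- $|\mathsf Z_{H_i}(A)|\ge|\mathsf Z_{H_0}(A)|+M$ for all $i\ge1$.

Here $C=C(k)$ is a constant large enough for Lemmas 4.9 and 4.10. The costs of independent copies of a gadget add up.

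**Lemma 4.8.** *There is $\kappa=\kappa(k)\ge1$ with the following property. If some orbit of $P$ has an $(M,D,h)$-gadget, and a real $B\ge1$ satisfies*

$$\kappa BM\le n,\qquad \kappa BMD\le dn,\qquad \varepsilon n\le\sqrt B\,M,$$

*then $\mathsf q_P(n,d,\varepsilon)\ge Bh/100$.*

**Lemma 4.9.** *Let $P$ be homogeneous, with $k\ge3$ and no part of size greater than two. For all $M\ge D\ge1$, some orbit has an $(M,D,D)$-gadget.*

For a large part, one switch must give a witness to many vertices, and these vertices must not already be witnesses for one another. We arrange them in cliques whose hub neighborhoods are Reed–Solomon codewords, so that no two cliques share $t$ hubs.

**Lemma 4.10.** *Let $I$ be a large part of a homogeneous pattern, let $t=k-|I|$, and let $A$ be the orbit containing $I$. For reals $D,g\ge1$, put $M=D^{t+1}g^t$. Then $A$ has an $(M,D,h)$-gadget, where $h=M/g$ if $|L|\ge2$ or $t=1$, and $h=M/g^{t/2}$ otherwise.*

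## 5 EVALUATION ON SMALL PATTERNS

Table 1 evaluates Thm. 4.1 on all shapes with three or four vertices, and on two larger ones.

**Table 1: The order of $\mathsf q_P$, with every entry capped at $n$.** For complete multipartite shapes, the last column assumes one label per part. Any other labeling costs $\Theta(n)$.

| Pattern | One label | At least two labels |
|---|---|---|
| Triangle, $K_4$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| Path on 3 vertices | $d/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| Claw $K_{1,3}$ | $d^2/\varepsilon^2$ | $d^2/\varepsilon^2$ |
| 4-cycle, diamond | $d/\varepsilon^2$ | $d^{3/2}n^{1/2}/\varepsilon$ |
| Path on 4 vertices, paw | $n$ | $n$ |
| $K_{2,3}$ | $d^{3/2}n^{1/2}/\varepsilon$ | $d^{4/3}(n/\varepsilon)^{2/3}$ |
| $K_{3,3}$ | $\min\{d^{4/3}(n/\varepsilon)^{2/3},\ d^2n^{1/2}/\varepsilon^{3/2}\}$ | $d^{4/3}(n/\varepsilon)^{2/3}$ |

**Shape.** Cliques are among the cheapest patterns, while the path on four vertices is as expensive as possible. Of the 21 connected unlabeled patterns on five vertices, only six are homogeneous.

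**Labels.** Moving from one label to two raises the cost of the 4-cycle from constant to $\Theta(\sqrt n)$, for fixed $d$ and $\varepsilon$. Further labels change nothing.

## 6 CONCLUSIONS

We determined the query complexity of the MNI-frequency of every pattern with at least three vertices, and showed that one sampling algorithm is optimal for all the patterns that admit sublinear estimation. The bounds are worst-case, so they do not conflict with the good performance of MaNIACS on real graphs. They show that a sublinear query guarantee for non-homogeneous patterns needs more information about the graph than its average degree.

Two variants remain open. One is the classification for edge-induced occurrences, where our proof of Lemma 4.7 does not apply. The other concerns APIs that also return the labels of the neighbors, where complete multipartite patterns with mixed labels in a part may become tractable.

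## REFERENCES

[1] N. Alon and J. H. Spencer. 2016. *The Probabilistic Method* (4th ed.). Wiley.

[2] S. Assadi, M. Kapralov, and S. Khanna. 2019. A Simple Sublinear-Time Algorithm for Counting Arbitrary Subgraphs via Edge Sampling. In *ITCS*.

[3] S. Ben-David and E. Blais. 2020. A Tight Composition Theorem for the Randomized Query Complexity of Partial Functions. In *FOCS*.

[4] B. Bringmann and S. Nijssen. 2008. What is frequent in a single graph? In *PAKDD*. 858–863.

[5] M. Elseidy, E. Abdelhamid, S. Skiadopoulos, and P. Kalnis. 2014. GraMi: Frequent subgraph and pattern mining in a single large graph. *PVLDB* 7, 7, 517–528.

[6] D. G. Horvitz and D. J. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *JASA* 47, 663–685.

[7] S. Janson and V. Kurauskas. 2022. A note on estimating global subgraph counts by sampling. arXiv:2210.11336.

[8] T. Kővári, V. T. Sós, and P. Turán. 1954. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 50–57.

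[9] N. Nisan. 1991. CREW PRAMs and decision trees. *SIAM J. Comput.* 20, 999–1007.

[10] N. Nisan and A. Wigderson. 1994. Hardness vs randomness. *JCSS* 49, 149–167.

[11] D. Paul-Pena and C. Seshadhri. 2022. A Dichotomy Theorem for Linear Time Homomorphism Orbit Counting in Bounded Degeneracy Graphs. arXiv:2211.08605.

[12] P. Pellizzoni. 2022. *Frequent Subgraph Mining via Sampling with Rigorous Guarantees.* Master's thesis, University of Padova.

[13] G. Preti, G. De Francisci Morales, and M. Riondato. 2021. MaNIACS: Approximate Mining of Frequent Subgraph Patterns through Sampling. In *KDD*.

[14] J. Tětek and M. Thorup. 2022. Edge Sampling and Graph Parameter Estimation via Vertex Neighborhood Accesses. In *STOC*.

## A SUPPLEMENTARY MATERIAL

### A.1 Missing proofs

#### The linear lower bound

**Proof of Thm. 4.2.** We call some vertices of $P$ *deep*, according to two cases.

- *Case 1: $P$ is not complete multipartite.* Then $u$ is deep if $V(P)\setminus N(u)$ contains an edge.
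- *Case 2: $P$ is complete multipartite.* Then $u$ is deep if $V(P)\setminus N(u)$, which is the part of $u$, carries at least two labels.

A deep vertex exists in Case 1 because non-adjacency is not transitive, and in Case 2 because $P$ is not homogeneous. For each $u\in V(P)$ we build a switch family $H^u_0,\dots,H^u_N$ such that $u$ has at least $N$ images in $H^u_i$ for every $i\ge1$.

*If $u$ is not deep,* all the graphs $H^u_i$ equal $P$ with $u$ replaced by $N$ pairwise non-adjacent clones. Each clone is an image of $u$. A clone together with its non-neighbors spans no edge in Case 1, and carries one label in Case 2. Hence no clone is an image of a deep vertex.

*If $u$ is deep in Case 1,* choose an edge $xy$ in $V(P)\setminus N(u)$. Partition $V(P)$ into classes of vertices with equal neighborhoods, ignoring labels. The classes $C_x$ and $C_y$ of $x$ and $y$ are distinct, do not contain $u$, and contain no neighbor of $u$.

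To form $H^u_0$, delete all edges between $C_x$ and $C_y$, and then replace each vertex of $\{u\}\cup C_x\cup C_y$ by $N$ pairwise non-adjacent clones. To form $H^u_i$, restore the deleted edges among the $i$-th clones. Every clone of $u$ is then an image of $u$.

We claim that $P$ does not embed in $H^u_0$. Let $T$ contain one vertex of each class of $P$. These vertices have pairwise distinct neighborhoods, so their images would too. The vertices of $H^u_0$ that come from one class all have the same neighborhood. The image of $T$ would therefore contain exactly one vertex from each class, and would span one edge fewer than $T$ does. This is impossible.

*If $u$ is deep in Case 2,* form $H^u_0$ by replacing each vertex in the part of $u$ by $N$ pairwise non-adjacent clones, and giving all of them the label of $u$. Form $H^u_i$ by restoring the original labels on the $i$-th clones. Every clone of $u$ is then an image of $u$. The graph $H^u_0$ is complete multipartite and has fewer parts with mixed labels than $P$. An embedding sends distinct parts into distinct parts, so $P$ does not embed in $H^u_0$.

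Let $G_i$ be the disjoint union of the $H^u_i$ over all $u$. It has at most $k^2N$ vertices and degree sum at most $k^2(k-1)N\le n$. Pad it with isolated vertices to size $n$. The graphs $G_0,\dots,G_N$ form a switch family. For $i\ge1$, the support in $G_i$ is at least $N$. In $G_0$, a deep vertex can be mapped only to a non-clone vertex in the component of a non-deep $u$, so the support is at most $k^2$.

Run a $q$-query algorithm on $G_0$. Since the switches are disjoint, some $X_i$ is queried with probability at most $q/N$. With the same random bits, the runs on $G_0$ and $G_i$ agree unless $X_i$ is queried. Thus $q/N\ge1/3$. □

**Proof of Cor. 4.3.** Let $P$ be the path on four vertices or, if $|L|\ge2$, a path on three vertices whose ends have different labels. In each $G_i$, replace $kN$ of the padding vertices by $N$ disjoint copies of $P$. The support is now between $N$ and $N+k^2$ in $G_0$, and at least $2N$ in the other graphs.

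Since $N\ge\lfloor n/64\rfloor$, for large $n$ the frequency is at least $0.01$ in all the graphs, and the gap exceeds $0.01$. The algorithm therefore distinguishes $G_0$ from every $G_i$, which takes $N/3$ queries. □

#### The analysis of SNOOP

**Proof of Lemma 4.4.** Give each $x\in\Gamma$ the weight $1/(\deg x+1)$. Then $\rho(x)\le1$, and $\rho(x)$ is at most $d$ times the weight of $x$.

Sort $\Gamma$ by non-increasing degree. Successively remove $r-1$ shortest prefixes $\Gamma_1,\dots,\Gamma_{r-1}$, each of weight at least $2r$. If at some step too little weight remains, remove everything. The removed vertices have total weight at most $(r-1)(2r+1)$, so they contribute at most $(r-1)(2r+1)d$ to the sum.

Let $R$ be the set of remaining vertices, and suppose it is non-empty. We show that $R$ contributes at most $2(r-1)$. Put $\Delta=1+\max_{x\in R}\deg x$, and define *pools* $Y_1,\dots,Y_{r-1}$ by

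$$Y_i=\begin{cases}R&\text{if }|R|\ge2r\Delta,\\ \Gamma_{r-i}&\text{otherwise.}\end{cases}$$

In both cases,

$$|Y_i|\ge|R|,\qquad\text{and}\qquad |Y_i|\ge2r(\deg x+1)\ \text{ for all }x\in R\cup Y_1\cup\dots\cup Y_{i-1}.\tag{1}$$

This is immediate in the first case. In the second, $Y_i$ has weight at least $2r$ and all its vertices have degree at least $\deg x$. That gives the second inequality, and in particular $|Y_i|\ge2r\Delta>|R|$.

Fix $v\in R$. We may assume $w\in W(v,K)$, since otherwise $w$ is never examined. Generate the order of the scan by drawing from $W(v,K)$ uniformly with replacement and listing first appearances.

Divide the draws into $r-1$ phases. Phase $i$ ends with its first draw $y_i$ from

$$Y_i'=Y_i\setminus\big(\{w\}\cup N[v]\cup N[y_1]\cup\dots\cup N[y_{i-1}]\big)\subseteq W(v,K).$$

By (1), at most $(i+1)|Y_i|/(2r)\le|Y_i|/2$ vertices are excluded, so $|Y_i'|\ge|R|/2$. Given the earlier phases, $w$ is drawn during phase $i$ with probability $1/(|Y_i'|+1)\le2/|R|$.

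The vertices $y_1,\dots,y_{r-1}$ are distinct, pairwise non-adjacent, and labeled $\lambda$. The scan has therefore stopped by the end of the last phase, and it examines $w$ with probability at most $2(r-1)/|R|$. Summing over $v\in R$ gives $2(r-1)$.

The total is at most $(r-1)(2r+3)d\le3r^2d$. □

**Proof of Lemma 4.5.** Let $r=|I|$. A scan of $W(v,K)$ can examine $w$ only if $K\subseteq N(w)$, which leaves at most $(\deg w)^t$ choices of $K$. Also, $\Pr[v\in S]\le\theta\rho(v)$, and the scan orders are independent of $S$. By Lemma 4.4, the probability that some scan for $I$ examines $w$ is at most

$$\min\{1,\ 3r^2\theta d\,(\deg w)^t\}\le(3r^2\theta d)^{1/t}\deg w.$$

No vertex is queried twice. Summing over $w$ gives at most $dn(3r^2\theta d)^{1/t}=O(\Phi_t)$ queries in expectation.

Now let $|L|=1$ and $t\ge2$. Let $J$ be the number of scans for $I$, and let $U_j$ be the set of vertices first queried during scan $j$. These sets are disjoint. A scan stops once it has examined an independent set of size $r-1$, so $U_j$ contains no independent set of size $r$.

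If $U_j$ spans $e_j$ edges, Turán's theorem gives it an independent set of size at least $|U_j|^2/(2e_j+|U_j|)$. Hence

$$\sum_j|U_j|^2\le r\sum_j(2e_j+|U_j|)\le r(dn+n)\le2rdn.$$

By Cauchy–Schwarz, the scans make at most $\sqrt{2rdnJ}$ queries. Since $\rho(v)\deg v\le d$,

$$\mathbb E J\le\sum_{v:\ \deg v\le2d/\varepsilon}\theta\rho(v)(\deg v)^t\le\theta d\,(2d/\varepsilon)^{t-2}\sum_v\deg v=O\big((d/\varepsilon)^t\big).$$

Jensen's inequality now gives the bound $O(\Psi_t)$. □

**Proof of Thm. 4.6.** We first note two facts. If $d\ge\varepsilon^2n$, then $\Phi_t\ge n$ for all $t$. Otherwise, $\Phi_t$ is non-decreasing in $t$ and is at least $d/\varepsilon^2$. So $\min\{n,\Phi_t\}$ is non-decreasing in $t$ and is at least $\min\{n,d/\varepsilon^2\}$. The same holds for $\min\{n,\Psi_t\}$ when $t\ge2$, because $\Psi_2=\Phi_2$ and $d/\varepsilon\ge1$.

If $\theta\ge1$, the output is exact and the cost is $n=O(\min\{n,d/\varepsilon^2\})$. Assume from now on that $\theta<1$.

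*Accuracy.* Let $A$ be the orbit containing the part $I$. The tests are exact, so $Z_I=S\cap\mathsf Z_G(A)$. At most $\varepsilon n/2$ vertices have degree above $2d/\varepsilon$, so $\mathbb E c_I$ is within $\varepsilon/2$ of $|\mathsf Z_G(A)|/n$. Moreover,

$$\operatorname{Var}c_I\le\frac1{n^2}\sum_v\frac{d+\deg v}{\theta d}\le\frac2{\theta n}=\frac{\varepsilon^2}{24k}.$$

By Chebyshev's inequality, $|c_I-\mathbb Ec_I|>\varepsilon/2$ has probability at most $1/(6k)$. Every orbit is a union of parts, so a union bound over the parts proves the accuracy claim.

*Cost.* Lines 2–4 make at most $\theta n+\theta\sum_v\rho(v)\deg v=O(d/\varepsilon^2)$ queries in expectation, and the total never exceeds $n$. This proves the bound in (b).

For (c), apply Lemma 4.5 to each large part. By monotonicity in $t$, a smallest large part gives the dominant bound. If there are two or more large parts, each has at least two vertices outside it, so for $|L|=1$ the second bound of Lemma 4.5 applies to all of them. □

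#### The matching lower bounds

**Proof of Lemma 4.7.** Two distinct vertices are *true twins* if their closed neighborhoods are equal, and *false twins* if their open neighborhoods are equal. No vertex $a$ has both a true twin $b$ and a false twin $c$. Indeed, $b\in N(a)=N(c)$ would give $c\in N[b]=N[a]$, whereas false twins are not adjacent. By symmetry, there is one kind of twin that no vertex of $A$ has.

For each $u\notin A$, form $F_u$ from $P$ by replacing $u$ with $k^2$ clones. Join the clones into a clique if the missing kind is true twins, and leave them independent otherwise. Each clone is an image of $u$.

Suppose an embedding in $F_u$ maps some $a\in A$ to a clone. If it uses a second clone, then $a$ has a twin of the missing kind. If it does not, then it uses all $k-1$ other vertices, and so defines an automorphism of $P$ taking $a$ to $u$. Both are impossible, and hence $|\mathsf Z_{F_u}(A)|\le k-1$.

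In the disjoint union $F$ of the graphs $F_u$, the image set of $A$ has fewer than $k^2$ vertices, and every other image set has at least $k^2$. □

**Proof of Lemma 4.8.** We may take $h$ to be the actual number of switches. Put

$$\beta=(32C+9)^2,\qquad \bar B=\lceil\beta B\rceil,\qquad \gamma=\frac1{4\sqrt B}.$$

*The instances.* Take $\bar B$ disjoint copies of the gadget, each in some state $i\in\{0,\dots,h\}$. Add one copy of the graph $F$ of Lemma 4.7 for each vertex in these gadgets. For a suitable $\kappa$, the result has at most $\kappa BM$ vertices and degree sum at most $\kappa BMD$. Pad it with isolated vertices to size $n$.

The copies of $F$ ensure that $A$ attains the minimum, whatever the states. The support is therefore a fixed number plus $Y$, the sum of $|\mathsf Z(A)|$ over the gadgets.

For $\eta\in\{1/4,\,1/4+\gamma\}$, choose the states independently: state $0$ with probability $1-\eta$, and each other state with probability $\eta/h$. The two means of $Y$ differ by at least

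$$\gamma M\bar B\ge\tfrac14\sqrt\beta\,M\sqrt{\bar B}>(8C+2)M\sqrt{\bar B}.$$

Each standard deviation is at most $CM\sqrt{\bar B}$, and $\varepsilon n\le M\sqrt{\bar B}$. By Chebyshev's inequality, $Y$ is within four standard deviations of its mean except with probability $1/16$.

Comparing an estimator's output with the midpoint of the two mean frequencies thus identifies $\eta$ with error probability at most $1/3+1/16$. The two distributions of its transcript must have total variation distance at least $1/5$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/25$.

*The information per query.* Each query can be simulated by at most one probe of the form "is copy $j$ in state $i$?", with $i\ge1$. A probe whose answer is already determined contributes no divergence.

Any other probe follows $a\le h-1$ distinct failed probes of the same copy, and succeeds with probability $\psi(\eta)=\eta/(h-a\eta)$. On $[1/4,1/2]$ we have $1/(4h)\le\psi\le1/2$ and $0\le\psi'\le4/h$. The divergence between Bernoulli distributions with means $x$ and $z$ is at most $(x-z)^2/(z(1-z))$. The probe therefore contributes at most $128\gamma^2/h=8/(Bh)$.

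By the chain rule, an estimator with $q$ queries satisfies $8q/(Bh)\ge2/25$, that is, $q\ge Bh/100$. □

**Proof of Lemma 4.9.** In both constructions below, $i$ ranges over $1,\dots,\lceil D\rceil$, and $U$ is an independent set of $\lceil M\rceil+2\lceil D\rceil+k$ vertices. The switches are the pairs $\{x_i,y_i\}$, and $A$ is the orbit of $u$.

If $P$ is a clique, choose distinct vertices $u,x,y$. To form $H_0$, delete the edge $xy$, replace $u$ by the set $U$ of clones, and replace $x$ and $y$ by pairwise non-adjacent clones $x_i$ and $y_i$. This graph is $(k-1)$-colorable, so it contains no copy of $P$. To form $H_i$, add the edge $x_iy_i$.

Otherwise, choose a part $\{x,y\}$ and a vertex $u$ outside it. To form $H_0$, replace the part of $u$ by the set $U$ of clones of $u$, and replace $\{x,y\}$ by clones $x_i,y_i$, all joined into one clique. The neighborhood of a vertex of $U$ has fewer non-adjacent pairs than the neighborhood of $u$ in $P$, so no vertex of $U$ is an image of $u$. To form $H_i$, delete the edge $x_iy_i$.

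In both cases, $U$ is disjoint from $\mathsf Z_{H_0}(A)$ and contained in $\mathsf Z_{H_i}(A)$. It outnumbers the other vertices by at least $M$. There are $O(M)$ vertices and $O(MD)$ edges. □

**Proof of Lemma 4.10.** Let $I$ have size $r$ and label $\lambda$, and let $x_1,\dots,x_t$ be the vertices of $P-I$. Put $\bar D=\lceil D\rceil$. By Bertrand's postulate, there is a prime $p\ge t\bar Dg$ with $p=O(Dg)$. Choose disjoint sets $C_1,\dots,C_t\subseteq\mathbb F_p$, each of size $\bar D$.

*Construction.* The graph $H_0$ has three kinds of vertices.

1. For $c\in C_a$ and $z\in\mathbb F_p$, there is a *hub* $(c,z)$ in *column* $c$. It has *type* $x_a$ and the label of $x_a$. Two hubs are adjacent exactly when their types are adjacent in $P$.
2. For each polynomial $\varphi$ over $\mathbb F_p$ of degree less than $t$, there is a clique $Q_\varphi$ of $\alpha\bar D$ vertices with label $\lambda$, joined to all hubs $(c,\varphi(c))$. The integer $\alpha=\alpha(k)$ is fixed below. Let $Q=\bigcup_\varphi Q_\varphi$.
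3. For each $\mathbf c\in C_1\times\dots\times C_t$, there is a set $W_{\mathbf c}$ consisting of $b$ *blocks* of $r-1$ vertices, joined to all hubs in the columns $c_1,\dots,c_t$.

The blocks are the switches, and they work as follows.

- If $|L|\ge2$, each $W_{\mathbf c}$ is independent and has a label other than $\lambda$. Switching a block relabels it $\lambda$. We take $b=\lceil Dg^{t-1}\rceil$.
- If $|L|=1$, each $W_{\mathbf c}$ is a clique. Switching a block deletes the edges inside it. We take $b=\lceil Dg^{\min\{t-1,\,t/2\}}\rceil$.

*Size.* There are $\bar D^tb\ge h$ switches. The hubs number $O(D^2g)$, and the sets $W_{\mathbf c}$ hold $O(D^{t+1}g^{t-1})$ vertices in total. Both quantities are $O(M)$. Since $|Q|=\alpha\bar Dp^t=\Theta(\alpha M)$, we can fix $\alpha$ so that $Q$ outnumbers all other vertices by at least $M$.

The edges fall into four groups:

- $O(MD)$ are incident to $Q$;
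- $O(D^4g^2)$ join two hubs, and these exist only if $t\ge2$;
- $O(D^tbp)$ join a hub to some $W_{\mathbf c}$;
- $O(D^tb^2)$ lie inside the sets $W_{\mathbf c}$, and these exist only if $|L|=1$.

Each group has size $O(D^{t+2}g^t)=O(MD)$.

*After a switch, $Q\subseteq\mathsf Z(A)$.* Suppose a block of $W_{\mathbf c}$ is switched, and let $v\in Q_\varphi$. Then $v$, the block, and the hubs $(c_a,\varphi(c_a))$ for $1\le a\le t$ induce a copy of $P$ in which $v$ belongs to the part $I$.

*In $H_0$, $Q$ is disjoint from $\mathsf Z(A)$.* Suppose an embedding maps $I$ to a set $I'$ containing some $v\in Q_\varphi$, and maps $P-I$ to a set $K$. The set $I'\setminus\{v\}$ is non-empty, avoids $N[v]$, and is fully joined to $K$.

All vertices of $Q_\varphi$ have closed neighborhood $N[v]$, so none of them lies in $K$. Hence $K$ consists of $t$ hubs $(c,\varphi(c))$ in distinct columns. Consider the common neighbors of $K$.

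- No hub is one. It would extend a largest clique of $K$ to a clique of hubs, whose types would form a clique of $P-I$ larger than any it has.
- No vertex of $Q_\psi$ with $\psi\ne\varphi$ is one, because distinct polynomials of degree less than $t$ cannot agree at $t$ points.
- A vertex of $W_{\mathbf c}$ is one only if the columns of $K$ are exactly $c_1,\dots,c_t$. This determines $\mathbf c$.

So $I'\setminus\{v\}$ lies in a single set $W_{\mathbf c}$. If $|L|\ge2$, it has the wrong label. If $|L|=1$, it is an independent set of size $r-1\ge2$ inside a clique. Both are impossible.

It follows that $|\mathsf Z_{H_i}(A)|-|\mathsf Z_{H_0}(A)|\ge|Q|-|V(H_0)\setminus Q|\ge M$. □

**Proof of Thm. 4.1.** Part (a) follows from Thm. 4.2 and the trivial upper bound $n$. Here we take $\varepsilon_0$ small, which also makes $n\ge1/\varepsilon_0$ large.

For the upper bounds in (b) and (c), run SNOOP and abort it if it exceeds six times the bound on its expected cost from Thm. 4.6. By Markov's inequality, the total failure probability is at most $1/6+1/6=1/3$.

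For the lower bounds, take $\varepsilon_0\le1/\kappa$, and put $n'=n/\kappa$ and $\varepsilon'=\kappa\varepsilon$. Then $\varepsilon'\le1\le n'$, and the conditions of Lemma 4.8 become

$$BM\le n',\qquad BMD\le dn',\qquad \varepsilon'n'\le\sqrt B\,M.\tag{2}$$

Replacing $(n,\varepsilon)$ by $(n',\varepsilon')$ changes each claimed bound by at most a constant factor. We therefore drop the primes, and exhibit parameters that satisfy (2).

For (b), use Lemma 4.9 with

$$M=\max\{1,\varepsilon^2n\},\qquad D=\min\{d,M\},\qquad B=n/M.$$

Then (2) holds, and $Bh=BD=\min\{n,d/\varepsilon^2\}$.

For (c), use Lemma 4.10 with a smallest large part. Put $y=\Phi_t/n$, so that $y^t=d^{t+1}/(\varepsilon^2n)$. There are three ranges.

- *If $y\le\varepsilon$,* take $B=1$, $D=d/\varepsilon$, and $g=\varepsilon/y$. Then $M=\varepsilon n$. If $|L|\ge2$ or $t=1$, we get $Bh=M/g=\Phi_t$. Otherwise, we get $Bh=M/g^{t/2}=\Psi_t$.
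- *If $\varepsilon<y\le1$,* take $B=(y/\varepsilon)^2$, $D=d/y$, and $g=1$. Then $M=\varepsilon^2n/y$, and $Bh=BM=yn=\Phi_t$.
- *If $y>1$,* take $M=\max\{1,\varepsilon^2n\}$, $D=M^{1/(t+1)}$, $g=1$, and $B=n/M$. Then $D\le d$, and $Bh=n$.

In each range, $B,D,g\ge1$ and (2) holds by substitution. Lemma 4.8 gives $\mathsf q_P=\Omega(Bh)$, which is the claimed bound. □
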